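\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Prob}{\textsf{P}}
\newcommand{\dsp}{\,\mathrm{d}}
\newcommand{\one}{\bm{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Cond}{Condition}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}

\title{Extremal types across dependence classes:\\ the copula determines its own margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theories for multivariate extremes begin by fixing the margins: Pareto for asymptotic dependence, and usually exponential for asymptotic independence. Wadsworth, Tawn, Davison and Elton suggested that the margins should depend on the copula, but left open how to identify them. We prove an extremal types theorem showing that such margins are forced. Suppose that the return levels of events on which at least one variable is large have a non-degenerate limit under arbitrary increasing normalizations. Then those normalizations amount to rescaling in one fixed marginal distribution. According to the dependence class, the limit is an exponent measure or a limit set that misses the corner of the unit cube, and every such limit arises from a random scale construction. The margins are asymptotically unique up to a power, except in an arithmetic case that we characterize, and a continuum of scales between Pareto and exponential is needed. Under a mild regularity condition the margins are given by a formula in the function $\chi(u)$. This yields a consistent rank-based estimator of probabilities far beyond the sample that requires no choice of class.
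\end{abstract}

\textbf{Keywords:} asymptotic independence, convergence of types, copula, limit set, multivariate regular variation, nonlinear normalization, random scale construction.

\section{Introduction}
\label{sec:intro}

A joint tail has to be extrapolated on some marginal scale, and each of the customary scales is tied to one type of dependence. Let $\bm Z=(Z_1,\dots,Z_d)$, $d\ge2$, have continuous marginal distribution functions $F_1,\dots,F_d$, and put
\begin{equation}
\chi(u)=\frac{\Prob\{F_1(Z_1)>u,\dots,F_d(Z_d)>u\}}{1-u},\qquad \chi=\lim_{u\to1}\chi(u).
\end{equation}
We speak of \emph{asymptotic dependence} when $\chi>0$ and \emph{asymptotic independence} when $\chi=0$; for $d>2$ these terms refer to all the variables together. Pareto margins suit the first class and exponential margins are usual for the second, so the class is in effect selected before the analysis starts.

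Wadsworth, Tawn, Davison and Elton (2017), henceforth WTDE, proposed to make the margins part of the dependence model. They assumed that, for some distribution $F$ and some norm, the variables $X_j=F^{-1}\{F_j(Z_j)\}$, $R=\|\bm X\|$ and $\bm W=\bm X/\sum_jX_j$ satisfy
\begin{equation}
\Prob\{\bm W\in\cdot\,,\ R>r+a(r)y\mid R>r\}\to J(\cdot)\,(1+\lambda y)_+^{-1/\lambda},\qquad y\ge0, \label{eq:WTDE}
\end{equation}
weakly as $r$ increases to the upper endpoint of $R$. Copulas of both classes have this property. However, WTDE found four families of admissible margins for the independence copula alone, and because the right $F$ and norm are unknown they turned to a parametric model. Their proposal raises three questions. Why should a joint tail be homogeneous in any fixed margins? Does the copula determine those margins? Can they be found without first deciding the class?

To answer these questions we describe events by their return levels. Call $F$ a \emph{scale} if it is a continuous distribution function, strictly increasing on $[0,\infty)$, with $F(0)=0$. Write $\bar F=1-F$ and $Q(t)=F^{-1}(1-1/t)$, and define $\bm X$ as above. The \emph{return level} of a Borel set $A\subset[0,\infty)^d$ is
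\[
\ell(A)=\bar F^{-1}\{\Prob(\bm X\in A)\},
\]
the marginal level that is exceeded as rarely as $A$ occurs. We say that the copula \emph{has limit $q$ in the scale $F$} if $Q$ is regularly varying with an index $\lambda\in[0,\infty)$ and
\begin{equation}
q(\bar A)\le\liminf_{t\to\infty}\frac{\ell(tA)}{t}\le\limsup_{t\to\infty}\frac{\ell(tA)}{t}\le q(A^\circ) \label{eq:lim}
\end{equation}
for all Borel sets $A$ bounded away from the origin, where
\begin{equation}
q(A)=\begin{cases}\nu(A)^{-\lambda},&\lambda>0,\\ \inf_{\bm x\in A}g(\bm x),&\lambda=0.\end{cases} \label{eq:q}
\end{equation}
Closures and interiors are relative to $[0,\infty)^d$. The measure $\nu$ on $[0,\infty)^d\setminus\{\bm 0\}$ satisfies $\nu(cA)=c^{-1/\lambda}\nu(A)$ and $\nu(x_j>1)=1$ for each $j$. The function $g$, with values in $[0,\infty]$, is lower semicontinuous and homogeneous of order one, with $\inf\{g(\bm x):x_j=1\}=1$ for each $j$.

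For $\lambda>0$, \eqref{eq:lim} is multivariate regular variation. For $\lambda=0$ it implies that a sample of size $n$, divided by $Q(n)$, converges in probability onto the limit set $\{g\le1\}$. In either case, homogeneity gives a limit for the orthants $(\bm x,\bm\infty)=\prod_j(x_j,\infty)$,
\begin{equation}
\ell\{t(\bm x,\bm\infty)\}/t\to\kappa(\bm x),\qquad \bm x\in(0,\infty)^d. \label{eq:kappa}
\end{equation}
Margins that are too heavy give $\kappa(\one)=\infty$, and margins that are too light give $\kappa(\bm x)=\max_jx_j$. We call $F$ a \emph{natural scale} if the copula has a limit in it and $1<\kappa(\one)<\infty$. Since $\chi\{F(t)\}=\bar F[t\kappa(\one)\{1+o(1)\}]/\bar F(t)$, in a natural scale
\begin{equation}
\chi=\kappa(\one)^{-1/\lambda}, \label{eq:class}
\end{equation}
read as zero when $\lambda=0$. Thus $\lambda>0$ means asymptotic dependence and $\lambda=0$ means asymptotic independence.

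Our main result, Theorem~\ref{thm:types}, is that \eqref{eq:lim}--\eqref{eq:q} is the general form of a non-degenerate limit for return levels. It starts from arbitrary increasing normalizations, unrelated at different thresholds, and derives the fixed margins, the homogeneity and the two forms of $q$. Theorem~\ref{thm:unique} shows that the copula determines its natural scale up to a power, and identifies the exceptions exactly. Neither result needs a density or convexity, and both hold in every dimension.

Section~\ref{sec:existing} reviews related theory. Section~\ref{sec:types} states the two theorems and applies them to~\eqref{eq:WTDE}. Section~\ref{sec:margins} gives a formula for the natural scale, and Section~\ref{sec:inference} turns it into an estimator of rare event probabilities. Section~\ref{sec:discussion} discusses limitations. The proofs are in the Appendix.

\section{Existing limit theory for the two classes}
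\label{sec:existing}

Classical theory (Resnick, 1987) is~\eqref{eq:lim} in the Pareto scale, where asymptotic independence gives $\kappa=\infty$. Ledford and Tawn (1997) recover a non-trivial limit by confining attention to regions where every variable is large. Heffernan and Tawn (2004) do so by singling out one conditioning variable. Neither construction gives one limit for all events on which some variable is large.

In the exponential scale, \eqref{eq:kappa} is the logarithmic form of the representation of Wadsworth and Tawn (2013), and~\eqref{eq:lim} is the large deviation principle of de Valk (2016). The corresponding limit sets go back to Davis et al.\ (1988) and Kinoshita and Resnick (1991), and underlie the geometric approach of Nolde and Wadsworth (2022) and Wadsworth and Campbell (2024). A limit set that misses the corner $\one$ implies asymptotic independence (Balkema and Nolde, 2010), but in exponential margins the converse fails. Lee and Wadsworth (2026) give criteria for the ambiguous case within a truncated gamma model. By~\eqref{eq:class}, there is no ambiguous case in a natural scale.

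The effect of changing margins has been studied by Balkema et al.\ (2010) and by Mackay and Jonathan (2023), who argue that the coordinates required by~\eqref{eq:WTDE} would be hard to estimate. Engelke et al.\ (2019) compute dependence summaries for random scale constructions with many radial tails. These works start from specified margins or a specified construction. As far as we know, the converse questions, whether fixed margins must exist and whether they are unique, have not been settled.

Two earlier ideas are close to ours in spirit. Pancheva (1985) studied maxima under arbitrary monotone normalizations. Such normalizations leave the copula of the maxima unchanged, so they do not refine asymptotic independence. In measurement theory, Cohen and Narens (1979) showed that a strictly monotone operation with a transitive group of automorphisms becomes homogeneous on a suitable scale, unique up to powers and multiples. Our proofs treat the return level of a joint exceedance as such an operation. Here the automorphisms have to be extracted from convergence, and the scale has to be assembled from approximate local ones.

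\section{Limit theorems}
\label{sec:types}

\subsection{The possible limits}

Let $E_j=-\log\{1-F_j(Z_j)\}$. This choice of starting margins is immaterial, because the normalizations are arbitrary. For each threshold $s>0$, let $T_s$ be any increasing homeomorphism from $[s,\infty)$ onto $[0,\infty)$, extended by zero below $s$ and by $T_s(\infty)=\infty$. Functions of one variable act on vectors coordinatewise. In exponential margins a return level is minus a log-probability, so the normalized return level of $A$ is
\[
\ell_s(A)=T_s\bigl[-\log\Prob\{T_s(\bm E)\in A\}\bigr].
\]
One map is used for the variables and for the return level because the event $\{E_j>x\}$ has return level $x$. If such marginal events are to have continuous, strictly increasing limits, then separate normalizations can differ asymptotically only by fixed transformations.

A \emph{box} is a product of $d$ intervals of the forms $(a,b]$ and $[0,b]$, with $0<a<b\le\infty$, at least one being of the first form. We write $A\Subset B$ for $\bar A\subset B^\circ$. All limits below are as $s\to\infty$.

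\begin{Cond}[Convergence]\label{c1}
For any boxes $A\Subset B$ there is a box $C$, with $A\subset C\subset B$, for which $\ell_s(C)$ converges in $[0,\infty]$.
\end{Cond}

\begin{Cond}[Non-degeneracy]\label{c2}
The functions $M_s(\bm y)=\ell_s\{(\bm y,\bm\infty)\}$ converge pointwise on $[0,\infty)^d$ to a finite continuous function $M$, with $M(y\one)>y$ for all $y\ge0$. In a neighbourhood of the diagonal, $M$ is strictly increasing in each of two of its arguments, say the first two.
\end{Cond}

\begin{Cond}[Incomplete dependence]\label{c3}
$\limsup_{u\to1}\chi(u)<1$.
\end{Cond}

Condition~\ref{c1} is the analogue of convergence of distribution functions on a dense set. Condition~\ref{c2} asks that the limit register the joint behaviour of at least two variables.

\begin{thm}[Extremal types]\label{thm:types}
Under Conditions~\ref{c1}--\ref{c3} there are a scale $F$ and an increasing homeomorphism $\varphi$ of $[0,\infty)$ such that
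\begin{equation}
\log\frac{F^{-1}(1-e^{-x})}{F^{-1}(1-e^{-s})}=\varphi\{T_s(x)\}+o(1),\qquad s\to\infty, \label{eq:linear}
\end{equation}
uniformly over $x\ge s$ with $T_s(x)$ bounded. The copula has a limit \eqref{eq:lim}--\eqref{eq:q} in the scale $F$, and this scale is natural.

Conversely, if $F$ is natural and $\kappa$ is strictly increasing in two of its arguments near $\one$, then Conditions~\ref{c1}--\ref{c3} hold with $T_s(x)$ equal to the left-hand side of~\eqref{eq:linear}.
\end{thm}

The idea of the proof is that raising the threshold maps the limit $M$ into itself. Non-degeneracy forces these maps to be homeomorphisms, each determined by its value at a single point. They are therefore translations in a suitable coordinate, and this coordinate becomes the logarithm of the quantile function of $F$.

Theorem~\ref{thm:types} leaves no further restriction to be found, since random scale constructions attain every scale and every limit that it allows.

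\begin{prop}\label{prop:real}
Let $F$ be a scale with $Q$ regularly varying of index $\lambda\ge0$, and let $q$ be of the form~\eqref{eq:q}. There is a bounded random vector $\bm V$ such that the copula of $R\bm V+\bm U$ has limit $q$ in the scale $F$. Here $R\sim F$, $\bm U$ is uniform on $[0,1]^d$, and $R$, $\bm V$, $\bm U$ are independent.
\end{prop}

The term $\bm U$ serves only to make the margins continuous.

\subsection{Uniqueness of margins}

Suppose that $F$ is natural and that $\tilde F$ is a scale for which $\tilde F^{-1}\circ F$ is regularly varying with index $p\in(0,\infty)$. Then $\tilde F$ is natural too, with $\tilde\lambda=p\lambda$ and $\tilde q(A^p)=q(A)^p$; see Appendix~\ref{app:boxes}. We call such scales \emph{power equivalent}.

To describe the only other source of ambiguity, call $\kappa$ \emph{arithmetic} if, for some $c>1$, it maps $(c^{\mathbb Z})^d$ into $c^{\mathbb Z}=\{c^k:k\in\mathbb Z\}$.

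\begin{thm}[Convergence of types]\label{thm:unique}
Suppose that a copula satisfies~\eqref{eq:kappa} in scales $F$ and $\tilde F$, with limits $\kappa$ and $\tilde\kappa$ such that $\kappa(\one),\tilde\kappa(\one)\in(1,\infty)$. Put $p=\log\tilde\kappa(\one)/\log\kappa(\one)$.
\begin{enumerate}
\item[(i)] In all cases, $\tilde\kappa(\bm x^p)=\kappa(\bm x)^p$.
\item[(ii)] If $\kappa$ is not arithmetic, then $\tilde F^{-1}\circ F$ is regularly varying with index $p$.
\item[(iii)] If $\kappa$ is arithmetic, then~\eqref{eq:kappa} also holds in a scale that is not power equivalent to $F$. Moreover, every open subset of $(0,\infty)^d$ contains a ball on which $\kappa$ is a constant multiple of one coordinate.
\end{enumerate}
\end{thm}

By (iii), Condition~\ref{c2} excludes the arithmetic case. Theorems~\ref{thm:types} and~\ref{thm:unique} and Proposition~\ref{prop:real} thus give a complete classification: the non-degenerate types of extremal dependence are the pairs $(F,q)$ with non-degenerate $\kappa$, taken up to power equivalence. In particular, the copula determines whether $\lambda$ is positive, but not its value.

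\subsection{Examples}

\begin{Example}
If $0<\chi<1$, every natural scale has $\lambda>0$, by~\eqref{eq:class}, and so is power equivalent to the Pareto scale. Theorem~\ref{thm:types} says that under asymptotic dependence no normalization gives a non-degenerate limit other than multivariate regular variation.
\end{Example}

\begin{Example}
In exponential margins, the bivariate Gaussian copula with correlation $\rho\in[0,1)$ has $\kappa(x,y)=\{x+y-2\rho(xy)^{1/2}\}/(1-\rho^2)$ near the diagonal (Wadsworth and Tawn, 2013). This is not arithmetic, so a natural scale must have $-\log\bar F$ regularly varying with positive index. The elliptical description in Gaussian margins corresponds to $p=1/2$.
\end{Example}

\begin{Example}\label{eg:mid}
Consider the copula of $R(V,1-V)$, where $V$ is uniform on $[0,1]$ and independent of $R$, and $\Prob(R>r)=\exp\{-(\log r)^\gamma\}$ for $r\ge1$, with $\gamma>1$. It satisfies~\eqref{eq:WTDE}. By Lemma~\ref{lem:scale} in the Appendix, it has a natural scale with $Q(t)\sim\exp\{(\log t)^{1/\gamma}\}$ and $g(x,y)=\kappa(x,y)=x+y$. Both standard scales fail: Pareto margins give $\kappa=\infty$, and exponential margins give $\kappa=\max(x,y)$, as they would for identical variables. By Theorem~\ref{thm:unique}, no scale is natural for two values of $\gamma$. Hence no countable list of marginal distributions can serve all of these copulas.
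\end{Example}

\subsection{Application to~\eqref{eq:WTDE}}

Multiply the norm in~\eqref{eq:WTDE} by a constant so that $G=\{\bm x\ge\bm 0:\|\bm x\|\le1\}$ satisfies $\max_{\bm x\in G}x_1=1$.

\begin{cor}\label{cor:WTDE}
Suppose that~\eqref{eq:WTDE} holds in a scale $F$, and that the support of $J$ is the whole simplex. Then $\lambda\ge0$, and the copula has a limit in the scale $F$ with the same $\lambda$, and with $g=\|\cdot\|$ if $\lambda=0$. If $\lambda>0$ or $\one\notin G$, then $F$ is natural and $\kappa$ is not arithmetic. Any two representations of this kind have power equivalent margins, and when $\lambda=0$ their norms satisfy $\tilde g(\bm x^p)=g(\bm x)^p$.
\end{cor}

The gamma, Weibull and truncated Gaussian margins that WTDE list for the independence copula are power equivalent, and their $L_p$ norms are related as in the corollary. So the freedom they observed among unbounded margins is all the freedom there is, for any copula, among representations with $\lambda>0$ or $\one\notin G$. The remaining case, $\lambda=0$ with $\one\in G$, gives $\kappa(\bm x)=\max_jx_j$ and occurs in both dependence classes (Engelke et al., 2019, Proposition~2).

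\section{The natural margins}
\label{sec:margins}

\subsection{An explicit formula}

For a scale $F$, write $\psi(s)=\log F^{-1}(1-e^{-s})$. Call $F$ \emph{regular} if $\psi$ is continuously differentiable for large $s$, $\psi'$ is regularly varying, and $s\psi'(s)$ has a limit in $(0,\infty]$. Distributions with Pareto, Weibull, gamma, Gaussian, lognormal or log-Weibull tails are regular. Define
\begin{equation}
\sigma(s)=1-\log\chi(1-e^{-s}),\qquad F_0^{-1}(1-e^{-s})=\exp\left\{\int_0^s\frac{\dsp x}{\sigma(x)}\right\}-1. \label{eq:F0}
\end{equation}

\begin{prop}\label{prop:formula}
If a copula has a regular natural scale $F$, then $\sigma(s)\psi'(s)$ has a finite positive limit. Consequently $F_0$ is power equivalent to $F$, and is a natural scale with $\lambda=1/(1-\log\chi)$.
\end{prop}

The margins can therefore be read from the familiar diagnostic $\chi(u)$. A constant $\chi(u)$ gives a generalized Pareto $F_0$, and two independent variables give exactly the standard exponential distribution. Under the hypothesis of Proposition~\ref{prop:formula}, $\sigma$ is regularly varying with an index $\beta\in[0,1]$, and $\sigma(s)/s\to\theta\in[0,\infty)$. The coefficient of Ledford and Tawn (1997) is $\eta=1/(1+\theta)$. Asymptotic dependence has $\beta=0$, the case $\eta<1$ has $\beta=1$, and Example~\ref{eg:mid} has $\beta=1-1/\gamma$.

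The hypothesis covers the usual parametric families. Call a copula \emph{tame} if it is definable in an o-minimal expansion of the real exponential field. The only property we use is that a definable function of one variable is eventually monotone and continuously differentiable (van den Dries, 1998). Speissegger (1999) constructed an o-minimal structure that contains all formulae in algebraic operations, exponentials and logarithms, and contains any smooth function on $\mathbb R^d$ whose gradient it contains. By induction on the dimension, it contains the non-singular Gaussian and Student distribution functions. Hence the Gaussian, Student, logistic, H\"usler--Reiss and extremal-$t$ copulas are tame, as are their inverted versions and finite mixtures.

\begin{prop}\label{prop:tame}
If a tame copula has $\chi<1$, and $\chi(u)\ge(1-u)^K$ for some $K$ and all $u$ near $1$, then $F_0$ is a regular natural scale.
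\end{prop}

\subsection{Passage between the classes}

The two forms in~\eqref{eq:q} belong to one continuous family. Let $\bm V$ be bounded, with positive and identically distributed components, and let $R$ be an independent generalized Pareto variable with shape $\lambda\ge0$. By Lemma~\ref{lem:scale}, the limit of $R\bm V$ in its own margins has
\[
\kappa(\bm x)=\|V_1\|_{L^{1/\lambda}}\big/\|\min\nolimits_jV_j/x_j\|_{L^{1/\lambda}},
\]
with essential suprema when $\lambda=0$. This is continuous at $\lambda=0$, whereas in Pareto margins the orthant limits diverge as $\lambda\downarrow0$ whenever $\chi\to0$. The smooth passage that WTDE built into their model is thus present in the limits themselves, provided the margins move with the copula.

\section{Inference}
\label{sec:inference}

Suppose that $n$ independent copies of $\bm Z$ are observed. Let $R_{ij}$ be the rank of observation $i$ in coordinate $j$, and put
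\[
\hat E_{ij}=-\log\Bigl(1-\frac{R_{ij}}{n+1}\Bigr),\qquad
\hat\sigma(v)=1-v-\log\frac{\#\{i:\min_j\hat E_{ij}>v\}}{n}.
\]
We wish to estimate $\Prob(\bm E\in S)$ for a remote set $S$. As in the simulations of WTDE, the set is specified through the copula, so that marginal extrapolation is a separate problem. Let $s=\inf_{\bm x\in S}\max_jx_j$, and choose a threshold $v$ within the range of the data. Define
\begin{equation}
\hat\beta=\log_2\frac{\hat\sigma(v)}{\hat\sigma(v/2)},\qquad \hat r=\Bigl(\frac sv\Bigr)^{\hat\beta},\qquad
\hat p=e^{-s}\Bigl(\frac{e^vN}{n}\Bigr)^{\hat r}, \label{eq:est}
\end{equation}
where $N$ is the number of the moved points $\{s\one+\hat r(\hat{\bm E}_i-v\one)\}_+$ that lie in $S$.

Fixing $\hat\beta=0$ translates the data, which is the classical rule for asymptotic dependence (de Haan and Sinha, 1999). Fixing $\hat\beta=1$ dilates them, as in de Valk (2016). The estimator~\eqref{eq:est} lets the data choose between these rules and all the intermediate ones. The estimator of Draisma et al.\ (2004) also covers both classes, but is designed for sets on which both of two variables are large.

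\begin{thm}\label{thm:est}
Suppose that the copula has a regular natural scale $F$. Let $A$ be a Borel set with $\inf_{\bm x\in A}\max_jx_j=1$ and $q(A^\circ)=q(\bar A)<\infty$. Let $p_n=\Prob(\bm X\in t_nA)$, where $s_n=-\log\bar F(t_n)$ is of exact order $\log n$, and let $\hat p_n$ be~\eqref{eq:est} for the image of $t_nA$ in exponential margins. There is a constant $c_0>0$, equal to $1$ when $\eta=1$, such that for $v=c\log n$ with $0<c<c_0$:
\begin{enumerate}
\item[(i)] $\hat\sigma(w)/\sigma(w)\to1$ in probability, uniformly over $w_n\le w\le v$, for any $w_n\to\infty$;
\item[(ii)] $\log(\hat p_n/p_n)=o_P\{\sigma(s_n)\}$.
\end{enumerate}
\end{thm}

Part (i) estimates the integrand in~\eqref{eq:F0}, and hence the natural margins. In (ii), $p_n$ may be as small as any negative power of $n$. Under asymptotic dependence $\sigma$ is bounded, so $\hat p_n/p_n\to1$. When $\eta<1$ we obtain $\log\hat p_n/\log p_n\to1$, the form of consistency in de Valk (2016). When $\eta=1$ and $\chi=0$, the error in the log-probability is of smaller order than $-\log\chi(u)$ at the target level, which is sharper than logarithmic consistency.

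No fixed exponent achieves this. Take $A=(\one,\bm\infty)$, let $s_n/v\to k\ne1$, and replace $\hat\beta$ by a constant $\beta_0$. By (i), $\log(p_n/\hat p_n)/\{\sigma(s_n)-1\}\to k^{\beta_0-\beta}-1$ in probability, and this vanishes only if $\beta_0=\beta$.

\section{Extensions and discussion}
\label{sec:discussion}

The marginal scale is usually regarded as a convention. Our results show that it is a feature of the dependence, and that the two classical classes are a coarse summary of it: asymptotic dependence has one natural scale, whereas asymptotic independence has a continuum.

This accounts for a difficulty that WTDE met in three dimensions, where one pair of oceanographic variables appeared asymptotically dependent and the other pairs did not. The index $\lambda$ belongs to $F$, so by~\eqref{eq:class} no scale can be natural for two subvectors in different classes. Our results apply to each subvector in its own scale.

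Several matters remain open. When $\lambda=0$, the limit~\eqref{eq:lim} is coarser than~\eqref{eq:WTDE}. It determines the norm but not $J$, and the gamma example of WTDE shows that $J$ can vary within a power equivalence class. We have not classified representations~\eqref{eq:WTDE} with bounded margins, or with $\lambda=0$ and $\one\in G$. Finally, Theorem~\ref{thm:est} is a consistency result. Rates and confidence intervals would require second-order assumptions, and we have not studied finite-sample performance.

\appendix
\section{Auxiliary results and proofs}

We use standard facts about regular and rapid variation from Bingham et al.\ (1987). Write $\Lambda(\bm x)=-\log\Prob(\bm E>\bm x)$ and $D(s)=\Lambda(s\one)$. Where finite, these functions are continuous and non-decreasing. We repeatedly use the fact that pointwise convergence of monotone functions to a continuous limit is locally uniform.

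\subsection{From boxes to general sets}
\label{app:boxes}

\begin{lem}\label{lem:boxes}
Let $F$ be a scale such that
\begin{equation}
\limsup_{t\to\infty}\ell(tB)/t\le\liminf_{t\to\infty}\ell(tA)/t\qquad\text{for all boxes }A\Subset B. \label{eq:S}
\end{equation}
\begin{enumerate}
\item[(i)] If Condition~\ref{c3} holds and $\ell\{t(\one,\bm\infty)\}=O(t)$, then $Q$ is regularly varying with an index $\lambda\in[0,\infty)$.
\item[(ii)] If $Q$ is regularly varying with an index $\lambda\in[0,\infty)$, then the copula has a limit in the scale $F$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\pi(y)=\bar F(e^y)$. For $k>1$ and $u>0$, define $h_k(y)$ and $r_y(u)$ by
\[
\pi\{y+h_k(y)\}=\pi(y)/k,\qquad \pi\{y+r_y(u)\}=\pi(y)-\pi(y+u).
\]
The hypotheses give $c>1$ and $\rho<1$ with $\bar F(ct)\le\Prob(\bm X>t\one)\le\rho\bar F(t)$ for large $t$. Hence $h_k(y)$ is bounded as $y\to\infty$.

The function $r_y$ is decreasing, and $r_y(u)=\log\{\ell(e^yA_u)/e^y\}$ for the box $A_u=(1,e^u]\times[0,\infty)^{d-1}$. If $u<u'$, then $A_u\Subset e^{-\epsilon}A_{u'}$ for all small $\epsilon>0$, so~\eqref{eq:S} gives
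\begin{equation}
\limsup_{y\to\infty}r_y(u')\le\liminf_{y\to\infty}r_y(u). \label{eq:ry}
\end{equation}
It follows that any bounded positive function $h$ with $r_y\{h(y)\}=h(y)+a+o(1)$, for a constant $a$, converges. Indeed, if $\liminf h<u<u'<\limsup h$, then $\liminf r_y(u)\le u+a<u'+a\le\limsup r_y(u')$, contradicting~\eqref{eq:ry}.

Now $r_y\{h_2(y)\}=h_2(y)$, so $h_2$ converges. Also $r_y\{h_{3/2}(y)\}=h_{3/2}(y)+h_2\{y+h_{3/2}(y)\}$, so $h_{3/2}$ converges. Thus $Q(kt)/Q(t)$ has a finite positive limit for $k=2$ and $k=3/2$, and hence for every $k$ in the dense multiplicative group they generate. This limit is monotone and multiplicative in $k$, so it equals $k^\lambda$ for some $\lambda\ge0$. Monotonicity extends the convergence to all $k>0$.

(ii) Suppose first that $\lambda>0$, and put $\nu_t(A)=\Prob(\bm X\in tA)/\bar F(t)$. Along any sequence, $\nu_t(A)\to c$ if and only if $\ell(tA)/t\to c^{-\lambda}$. Since $\nu_t(x_j>c)\to c^{-1/\lambda}$, every sequence $t_n\to\infty$ has a subsequence along which $\nu_t$ converges weakly on each set $\{\max_jx_j>c\}$. The limit has margins $c^{-1/\lambda}$, so it does not charge the boundary of any box. By~\eqref{eq:S}, two such limits satisfy $\nu(A)\le\nu'(B)$ whenever $A\Subset B$. Shrinking $B$ and exchanging $\nu$ and $\nu'$ shows that they agree on boxes, and so coincide. Thus $\nu_t\to\nu$. Regular variation of $\bar F$ makes $\nu$ homogeneous, and the portmanteau theorem gives~\eqref{eq:lim}.

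For $\lambda=0$ we follow the usual construction of a large deviation rate function. Put $g(\bm 0)=0$, and for $\bm x\ne\bm 0$ let
\[
g(\bm x)=\sup\bigl\{\liminf_{t\to\infty}\ell(tA)/t:\ A\text{ a box},\ \bm x\in A^\circ\bigr\}.
\]
This function is lower semicontinuous and homogeneous. If $O$ is open and $\bm 0\ne\bm x\in O$, choose boxes $A\Subset B\subset O$ with $\bm x\in A^\circ$. Then~\eqref{eq:S} gives $\limsup\ell(tO)/t\le g(\bm x)$, which is the last inequality in~\eqref{eq:lim}.

Let $C$ be closed and bounded away from the origin, and let $0<c<\inf_Cg$. The compact set $C\cap[0,c]^d$ is covered by finitely many boxes $A_1,\dots,A_m$ with $\ell(tA_i)\ge ct$ for large $t$. Hence $\Prob(\bm X\in tC)\le(m+d)\bar F(ct)$, and slow variation of $Q$ gives $\liminf\ell(tC)/t\ge c$. This proves~\eqref{eq:lim}. Applying it to $\{x_j>1\}$ gives the normalization of $g$.
\end{proof}

We record three consequences. First, \eqref{eq:lim} for boxes implies~\eqref{eq:S}, and the proof recovers $\nu$ or $g$ from boxes. So when $Q$ is regularly varying it suffices to check~\eqref{eq:lim} on boxes. Second, among sets bounded away from the origin, $q$ is continuous along increasing sequences of open sets and decreasing sequences of closed sets. For $\lambda=0$ this uses compactness of the sets $\{g\le c\}$. Third, suppose that the coordinates of $\bm X$ are transformed by asymptotically equal non-decreasing functions, regularly varying with index $p>0$. For large $t$, a scaled box for the new variables then lies between slightly smaller and slightly larger scaled boxes for the old ones. Hence~\eqref{eq:lim} is preserved, with $\tilde q(A^p)=q(A)^p$.

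\subsection{Proof of Theorem~\ref{thm:types}}

A \emph{monotone curve} is a set $\{(x(r),y(r))\}$, where $r$ ranges over $[r_0,\infty)$ or $\mathbb R$, the functions $x$ and $y$ are non-decreasing, and $x(r)+y(r)=r$. The graph of an increasing homeomorphism between half-lines $[a,\infty)$, or of $\mathbb R$, is such a curve. Both $x$ and $y$ are $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, a sequence of curves with bounded starting points, or a sequence of two-sided curves through the origin, has a subsequence converging locally uniformly to a monotone curve. If graphs converge to the graph of a homeomorphism, the functions converge locally uniformly.

Say that a curve $\Psi$ is \emph{closed under} a pair $(M,M')$ if
\[
(y_j,y_j')\in\Psi\ \ (j=1,\dots,d)\quad\Longrightarrow\quad\bigl(M(\bm y),M'(\bm y')\bigr)\in\Psi .
\]
This property passes to the limit when the curves converge and the two functions converge locally uniformly to continuous limits. The graph of $\alpha$ is closed under $(M,M)$ precisely when $\alpha$ \emph{commutes} with $M$, that is, $\alpha\{M(\bm y)\}=M\{\alpha(\bm y)\}$.

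\begin{lem}\label{lem:rigid}
Let $M$ be as in Condition~\ref{c2}.
\begin{enumerate}
\item[(i)] A monotone curve $\Psi\subset[0,\infty)^2$ that is closed under $(M,M)$ is the graph of an increasing homeomorphism between half-lines.
\item[(ii)] If an increasing homeomorphism $\alpha:[0,\infty)\to[a,\infty)$ commutes with $M$ and has a fixed point, then it is the identity.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The iterates of $y\mapsto M(y\one)$ tend to infinity, because this map is continuous and exceeds the identity. So both coordinates are unbounded on $\Psi$, and it remains to exclude vertical and horizontal segments.

Suppose that $\Psi$ has a vertical segment, and let $(a,b)$ be the top of the maximal segment containing it. Choose $\epsilon>0$ such that $\{a\}\times[b-\epsilon,b]\subset\Psi$, and such that $M$ is strictly increasing in its first two arguments within sup-norm distance $\epsilon$ of $a\one$ and of $b\one$. For every $x>a$ close enough to $a$, there is a $y\in[b,b+\epsilon]$ with $(x,y)\in\Psi$. Closure gives
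\[
\bigl(M(a,x,a,\dots,a),\ M(z,y,b,\dots,b)\bigr)\in\Psi,\qquad b-\epsilon\le z\le b .
\]
As $z$ varies, these points fill a vertical segment of positive length. Different values of $x$ give different first coordinates. We have found uncountably many disjoint segments, each occupying an interval of values of $r$, which is impossible. Horizontal segments are excluded by symmetry.

(ii) The graphs of the iterates $\alpha^n$ are closed under $(M,M)$, and $\alpha^n(0)$ is bounded by the fixed point. By (i), a subsequence of the iterates converges to a strictly increasing function $\omega$. For each $x$ the sequence $\alpha^n(x)$ is monotone, so it converges to $\omega(x)$, which is therefore fixed by $\alpha$. Hence $\omega\{\omega(x)\}=\omega(x)$. As $\omega$ is injective, $\omega(x)=x$, and so $\alpha(x)=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Condition~\ref{c2} implies that $\Lambda$ is finite, and that $M_s=T_s\circ\Lambda\circ T_s^{-1}\to M$ locally uniformly.

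\emph{Step 1: changes of threshold.} Let $s_n\to\infty$ and $0\le a_n\to a<\infty$, and put $s_n'=T_{s_n}^{-1}(a_n)\ge s_n$. The map
\[
\gamma^{(n)}=T_{s_n}\circ T_{s_n'}^{-1}:[0,\infty)\to[a_n,\infty)
\]
has a graph closed under $(M_{s_n'},M_{s_n})$. By Lemma~\ref{lem:rigid}(i), every subsequential limit is a homeomorphism $[0,\infty)\to[a,\infty)$ commuting with $M$. If $\gamma$ and $\tilde\gamma$ are any two such homeomorphisms, then $\gamma^{-1}\circ\tilde\gamma$ commutes with $M$ and fixes $0$, so $\gamma=\tilde\gamma$ by Lemma~\ref{lem:rigid}(ii). Denote this unique map by $\gamma_a$. Then $\gamma^{(n)}\to\gamma_a$ locally uniformly, and the same argument gives $\gamma_{a_n}\to\gamma_a$.

\emph{Step 2: these maps are translations.} Put $a*b=\gamma_a(b)$. This operation on $[0,\infty)$ is continuous, strictly increasing in $b$, and has identity $0$. By uniqueness $\gamma_a\circ\gamma_b=\gamma_{a*b}$, so it is associative. For $c>0$, the map $\gamma_c$ has no fixed point and $\gamma_c(0)>0$, so $c*b>b$ for all $b$. If $a'>a$, then $a'=a*c$ for some $c>0$, and $a'*b=a*(c*b)>a*b$. Thus the operation is strictly increasing in both arguments.

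Acz\'el's theorem states that a continuous, associative and cancellative operation on an interval satisfies $\varphi(a*b)=\varphi(a)+\varphi(b)$ for some continuous strictly monotone $\varphi$ (Acz\'el, 1966, Section~6.2; Craigen and P\'ales, 1989). We take $\varphi$ increasing. Then $\varphi(0)=0$ and the range of $\varphi$ is closed under addition, so $\varphi$ is a homeomorphism of $[0,\infty)$.

Replace $T_s$ by $\varphi\circ T_s$, which preserves Conditions~\ref{c1}--\ref{c3}. Now $\gamma_a(y)=a+y$, and $M(\bm y+a\one)=M(\bm y)+a$. Since the sequences in Step~1 were arbitrary, for every $K$ we have
\begin{equation}
T_s(x)=T_s(s')+T_{s'}(x)+o(1)\qquad\text{uniformly over }s\le s'\le x\le T_s^{-1}(K). \label{eq:cocycle}
\end{equation}

\emph{Step 3: a single scale.} Take $s_0$ so large that $D(s)>s$ for $s\ge s_0$, and put $s_{k+1}=D(s_k)$, so that $s_k\to\infty$. Set $\psi(s_0)=0$ and
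\[
\psi(x)=\psi(s_k)+T_{s_k}(x),\qquad s_k\le x\le s_{k+1}.
\]
The increments $T_{s_k}(s_{k+1})$ tend to $M(\bm 0)>0$, so $\psi$ extends to an increasing homeomorphism $(0,\infty)\to\mathbb R$. Define $F$ by $\log F^{-1}(1-e^{-s})=\psi(s)$.

For fixed $m$, iteration of $M_s\to M$ gives $T_s\{D^m(s)\}\to mM(\bm 0)$. Applying~\eqref{eq:cocycle} at most $m$ times shows that
\[
\psi(x)-\psi(s_k)=T_{s_k}(x)+o(1)\qquad\text{uniformly over }s_k\le x\le s_{k+m}.
\]
Given $K$, choose $m$ with $(m-1)M(\bm 0)>K$. If $s\in[s_k,s_{k+1}]$ is large and $s\le x\le T_s^{-1}(K)$, then $x\le D^{m-1}(s)\le s_{k+m}$. Using the last display at $x$ and at $s$, and then~\eqref{eq:cocycle}, we get
\begin{equation}
\psi(x)-\psi(s)=T_s(x)+o(1)\qquad\text{uniformly over }s\le x\le T_s^{-1}(K). \label{eq:psiT}
\end{equation}
This is~\eqref{eq:linear}.

\emph{Step 4: boxes.} We show that~\eqref{eq:psiT} and Condition~\ref{c1} imply~\eqref{eq:S}. Let $A\Subset B$ be boxes. After rescaling $t$, we may assume that their non-zero endpoints exceed $1$. Choose boxes $A\Subset A'\Subset B'\Subset B$ with the same property. Replace the non-zero endpoints of $A'$ and $B'$ by their logarithms, and take a box $C$ between the resulting boxes for which $\ell_s(C)$ converges. With $t=e^{\psi(s)}$, \eqref{eq:psiT} and monotonicity give, for large $s$,
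\[
\{\bm X\in tA\}\subset\{T_s(\bm E)\in C\}\subset\{\bm X\in tB\}.
\]
If $x_s$ is minus the log-probability of the middle event, then
\[
\log\{\ell(tB)/t\}\le\psi(x_s)-\psi(s)\le\log\{\ell(tA)/t\}.
\]
Since $T_s(x_s)=\ell_s(C)$ converges in $[0,\infty]$, so does the middle term. This proves~\eqref{eq:S}.

Finally, $\log[\ell\{t(\one,\bm\infty)\}/t]=\psi\{D(s)\}-\psi(s)\to M(\bm 0)\in(0,\infty)$. By Lemma~\ref{lem:boxes} the copula has a limit in the scale $F$, and this scale is natural.

\emph{The converse.} Conditions~\ref{c2} and~\ref{c3} follow from~\eqref{eq:kappa} and~\eqref{eq:class}. Given $A\Subset B$, let $C_\epsilon$ be $A$ with its non-zero finite endpoints moved outwards by a small $\epsilon$. By~\eqref{eq:S}, the open intervals between $\liminf\ell(tC_\epsilon)/t$ and $\limsup\ell(tC_\epsilon)/t$ are disjoint for different $\epsilon$. All but countably many are therefore empty, which gives Condition~\ref{c1} on taking logarithms.
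\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

We begin with an observation. Let $L:\mathbb R^d\to\mathbb R$ be non-decreasing, with $L(\bm y+a\one)=L(\bm y)+a$ and $L(\mathbb Z^d)\subset\mathbb Z$. Since $\lfloor\bm y\rfloor\le\bm y\le\lfloor\bm y\rfloor+a\one$ for some $a<1$, we have $\lfloor L(\bm y)\rfloor=L(\lfloor\bm y\rfloor)$. Therefore
\begin{equation}
L(\bm y)\ge a\quad\Longleftrightarrow\quad L(\lfloor\bm y-a\one\rfloor)\ge0,\qquad a\in\mathbb R. \label{eq:floor}
\end{equation}
In particular, $L$ is determined by its values on $\mathbb Z^d$. After rescaling, the same holds with $m^{-1}\mathbb Z$ in place of $\mathbb Z$.

\begin{proof}[Proof of (i) and (ii)]
By taking powers of the variables, we may assume that $\kappa(\one)=\tilde\kappa(\one)=e$, so that $p=1$. Put $L(\bm y)=\log\kappa(e^{\bm y})$. By~\eqref{eq:kappa},
\[
L_r(\bm y):=\psi\circ\Lambda\circ\psi^{-1}(r\one+\bm y)-r\to L(\bm y),\qquad r\to\infty .
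\]
The limit is non-decreasing, with $L(\bm y+a\one)=L(\bm y)+a$ and $L(\bm 0)=1$. It is therefore Lipschitz, and the convergence is locally uniform. The same holds with tildes.

Let $\tau=\tilde\psi\circ\psi^{-1}$. The graph of $y\mapsto\tau(r+y)-\tau(r)$ is closed under $(L_r,\tilde L_{\tau(r)})$. Let $\Psi$ be any subsequential limit of these graphs as $r\to\infty$. It is a two-sided monotone curve through the origin, closed under $(L,\tilde L)$. It meets each line $x+y=\text{constant}$ exactly once, so any translate of $\Psi$ contained in $\Psi$ equals $\Psi$.

Consider the closed group
\[
\Gamma=\{u\in\mathbb R:\Psi+(u,u)=\Psi\}.
\]
If $\bm u\in\Gamma^d$ and $(x,y)\in\Psi$, then $(x+u_j,y+u_j)\in\Psi$ for each $j$. Closure gives $(x+L(\bm u),\,y+\tilde L(\bm u))\in\Psi$, and hence
\begin{equation}
\Psi+\bigl(L(\bm u),\tilde L(\bm u)\bigr)=\Psi,\qquad\bm u\in\Gamma^d. \label{eq:period}
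\end{equation}
Taking $\bm u=\bm 0$ shows that $1\in\Gamma$, so $y-x$ is bounded on $\Psi$. Iterating~\eqref{eq:period} then forces
\[
L(\bm u)=\tilde L(\bm u)\in\Gamma,\qquad\bm u\in\Gamma^d .
\]

There are two possibilities. If $\Gamma=\mathbb R$, then $L=\tilde L$ and $\Psi$ is the diagonal. Otherwise $\Gamma=m^{-1}\mathbb Z$ for an integer $m$. Then $\kappa$ is arithmetic, and $L=\tilde L$ by~\eqref{eq:floor}. This proves (i). If $\kappa$ is not arithmetic, every subsequential limit is the diagonal, so $\tau(r+y)-\tau(r)\to y$. This proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
Take a power so that $c=e$ in the definition of arithmetic; then $L(\mathbb Z^d)\subset\mathbb Z$. The map $a\mapsto\lfloor\bm y-a\one\rfloor$ is locally constant unless some $y_j-a$ is an integer. By~\eqref{eq:floor}, $L(\bm y)-y_j\in\mathbb Z$ for some $j$. So countably many closed sets $\{L(\bm y)=y_j+k\}$ cover $\mathbb R^d$, and Baire's theorem gives the last assertion.

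Let $\tau(y)=y+\sin(2\pi y)/7$, an increasing homeomorphism that commutes with integer translations. Then $\lfloor y-a\rfloor=\lfloor\tau(y)-\tau(a)\rfloor$, so $\tau$ commutes with $L$ by~\eqref{eq:floor}. Since $\tau$ is uniformly continuous and $\tau(y)-y$ is bounded, the function $\tilde\psi=\tau\circ\psi$ satisfies
\[
\tilde\psi\circ\Lambda\circ\tilde\psi^{-1}(r\one+\bm y)=\tau\bigl[L\{\tau^{-1}(r\one+\bm y)\}+o(1)\bigr]=r+L(\bm y)+o(1).
\]
Thus~\eqref{eq:kappa} holds in the scale defined by $\tilde\psi$. But $\tau(r+1/2)-\tau(r)$ does not converge, so this scale is not power equivalent to $F$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:real} and Corollary~\ref{cor:WTDE}}

\begin{lem}\label{lem:scale}
Let $\bm Y=R\bm V+\bm U$, where $\bm U\ge\bm 0$ is bounded and $\bm V$ takes values in a compact set $\Omega\subset[0,\infty)^d$. Suppose that $R\ge0$ is unbounded, with $\Prob(R>cr)/\Prob(R>r)\to c^{-1/\lambda}$ for $c>1$, where $\lambda\ge0$. Suppose also that the law of $\bm V$ given $R>r$ converges to a law $\mu$ with support $\Omega$. Then the quantile function $Q_R$ of $R$ is regularly varying with index $\lambda$, and the inequalities~\eqref{eq:lim} hold for $Q_R\{1/\Prob(\bm Y\in tA)\}$ in place of $\ell(tA)$, with
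\[
\nu(A)=\int\!\!\int_0^\infty 1(r\bm v\in A)\,\lambda^{-1}r^{-1-1/\lambda}\dsp r\,\mu(\mathrm d\bm v),\qquad g(\bm x)=\inf\{r\ge0:\bm x\in r\Omega\}.
\]
\end{lem}

\begin{proof}
The statement about $Q_R$ is standard. Let $\lambda>0$. For some $\epsilon>0$ and all large $t$, the event $\bm Y\in tA$ forces $R>\epsilon t$. Given $R>\epsilon t$, the pair $(R/t,\bm V)$ converges to a Pareto variable on $(\epsilon,\infty)$ and an independent vector with law $\mu$. The portmanteau theorem gives the result.

Let $\lambda=0$, and let $O$ be an open set containing $c\bm v$, with $c>0$ and $\bm v\in\Omega$. For a small $\epsilon$, a small neighbourhood $B$ of $\bm v$, and large $t$,
\[
\Prob(\bm Y\in tO)\ge\Prob(R>ct,\bm V\in B)-\Prob\{R>(c+\epsilon)t\}\ge\tfrac12\mu(B^\circ)\Prob(R>ct).
\]
A closed set $C$ with $\inf_Cg>c$ is at a positive distance from the compact set $\{r\bm v:0\le r\le c,\ \bm v\in\Omega\}$, so $\Prob(\bm Y\in tC)\le\Prob(R>ct)$ for large $t$. Slow variation of $Q_R$ turns these bounds into~\eqref{eq:lim}.
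\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
If $\lambda=0$, let $\bm V$ have support $\{g\le1\}$. If $\lambda>0$, put $m=\nu(\max_jx_j>1)$, draw $\bm x$ from $\nu/m$ restricted to this set, and let $\bm V=m^\lambda\bm x/\max_jx_j$. Lemma~\ref{lem:scale} then yields the given $g$ or $\nu$. Applied to $\{x_j>1\}$, it shows that the margins $F_{Y_j}$ satisfy $F^{-1}\{F_{Y_j}(x)\}\sim x$. By the remarks after Lemma~\ref{lem:boxes}, transforming to margins $F$ leaves the limit unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:WTDE}]
The variable $R$ is unbounded and in a generalized Pareto domain of attraction. So $\lambda\ge0$, and its tail is regularly or rapidly varying as required by Lemma~\ref{lem:scale} (Resnick, 1987, Chapter~1). Apply the lemma with $\bm U=\bm 0$ and $\bm V=\bm X/\|\bm X\|$. The sets $\{x_j>1\}$ show that $Q_R/Q$ has a finite positive limit. If $\lambda=0$, this limit is $\min\{\|\bm x\|:\bm x\ge\bm 0,\ x_j\ge1\}$, which therefore equals $1$ for every $j$. Hence the copula has the stated limit.

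If $\lambda>0$, then $\kappa(\bm x)^{-1/\lambda}=\int\min_j(v_j/x_j)^{1/\lambda}\dsp\mu/\int v_1^{1/\lambda}\dsp\mu$. Full support gives $1<\kappa(\one)<\infty$ and makes $\kappa$ strictly increasing in each argument. By Theorem~\ref{thm:unique}(iii), $\kappa$ is not arithmetic.

If $\lambda=0$, then $\kappa(\bm x)=\min_{\bm y\ge\bm x}\|\bm y\|$. This function is convex and continuous on $[0,\infty)^d$, and equals $1$ at each unit coordinate vector. As $G\subset[0,1]^d$, the assumption $\one\notin G$ gives $\kappa(\one)>1$. If $\kappa(\bm x)=ax_j$ on some ball, then $\kappa(\bm x)\ge ax_j$ everywhere by convexity, so $a\le1$. An arithmetic $\kappa$ would thus be at most $\max_jx_j$ on a dense set, contradicting $\kappa(\one)>1$. The final assertion follows from Theorem~\ref{thm:unique}(ii).
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:formula} and~\ref{prop:tame}}

Let $F$ be regular, and put $\theta_1=\lim1/\{s\psi'(s)\}\in[0,\infty)$. Then $\psi'\{s+z/\psi'(s)\}/\psi'(s)\to1/(1+\theta_1z)$ locally uniformly where $1+\theta_1z>0$. For $\theta_1=0$ this follows from the uniform convergence theorem for regularly varying functions. Integration gives
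\begin{equation}
\psi\{s+z/\psi'(s)\}-\psi(s)\to\theta_1^{-1}\log(1+\theta_1z), \label{eq:reg}
\end{equation}
locally uniformly. Here and below, expressions at $\theta_1=0$ or $\theta=0$ are defined by continuity.

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
We have $D(s)=s+\sigma(s)-1$ and $\psi\{D(s)\}-\psi(s)\to\log\kappa(\one)\in(0,\infty)$. By~\eqref{eq:reg}, $\{\sigma(s)-1\}\psi'(s)$ has a finite positive limit. By~\eqref{eq:class}, $\sigma(s)-1\to-\log\chi\in(0,\infty]$. So $\sigma\psi'\to c_1\in(0,\infty)$.

In particular $\sigma(s)=O(s)$, so the integral in~\eqref{eq:F0} diverges and $F_0$ is a scale. Its function $\psi_0$ satisfies $\psi_0'\sim1/\sigma$. Thus $(\psi_0\circ\psi^{-1})'\to1/c_1$, which gives power equivalence. The index for $F_0$ is $\lim\psi_0'=1/(1-\log\chi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
The function $\sigma$ is definable and $1\le\sigma(s)=O(s)$. Hence $1/\sigma(s)$, $\sigma(s)/s$ and $s\sigma'(s)/\sigma(s)$ have limits $\lambda\in[0,1)$, $\theta\in[0,\infty)$ and $\beta\in[0,1]$. So $F_0$ is regular, and its quantile function is regularly varying with index $\lambda$. By~\eqref{eq:reg}, the maps
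\[
T_s(x)=\theta^{-1}\log\{1+\theta(x-s)/\sigma(s)\}
\]
satisfy~\eqref{eq:psiT} with $\psi=\psi_0$. For each box $C$, the function $s\mapsto\ell_s(C)$ is definable, so it converges in $[0,\infty]$. Step~4 of the proof of Theorem~\ref{thm:types} gives~\eqref{eq:S}, and Lemma~\ref{lem:boxes}(ii) gives the limit. Finally, $\log\kappa(\one)=\lim T_s\{D(s)\}=\theta^{-1}\log\{1+\theta(1-\lambda)\}\in(0,\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Set $\psi=-\infty$ on $(-\infty,0]$. By~\eqref{eq:reg}, Proposition~\ref{prop:formula} and monotonicity,
\begin{equation}
\exp[\psi\{s+z\sigma(s)\}-\psi(s)]\to H(z):=(1+\theta z)_+^{c_1/\theta},\qquad s\to\infty, \label{eq:H}
\end{equation}
uniformly for $z$ bounded above. Let $z_A=H^{-1}\{q(A)\}$. From~\eqref{eq:lim} and~\eqref{eq:H},
\begin{equation}
-\log p_n=s_n+\sigma(s_n)\{z_A+o(1)\}. \label{eq:truth}
\end{equation}
Put $c_0=1/\{1+\theta\max(1,z_A)\}$. As $c<c_0$, there are $K>\max(1,z_A)$ and $\epsilon>0$ such that $v+K\sigma(v)\le(1-2\epsilon)\log n$ for large $n$. If $\lambda>0$, then $\theta=0$ and $K$ may be taken arbitrarily large.

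\emph{Ranks.} For an event of probability at least $n^{\epsilon-1}$, Chebyshev's inequality shows that the empirical frequency has relative error above $\delta$ with probability at most $\delta^{-2}n^{-\epsilon}$. Let $m_n=(1-\epsilon)\log n$. Apply this bound to the events $\{E_j\ge x\}$ on a grid of $O(\log n)$ points, and use monotonicity. This gives $\#\{i:E_{ij}\ge x\}=ne^{-x}\{1+o_P(1)\}$ uniformly over $0\le x\le m_n$. Since $(n+1)\exp(-\hat E_{ij})=\#\{k:E_{kj}\ge E_{ij}\}$, we obtain
\begin{equation}
\max_{i,j}\bigl|\min(\hat E_{ij},m_n)-\min(E_{ij},m_n)\bigr|=o_P(1). \label{eq:ranks}
\end{equation}

\emph{Part (i).} For $w\le v+1$ and large $n$, the event $\{\bm E>w\one\}$ has probability at least $n^{\epsilon-1}$. Fix $\delta\in(0,1)$. The same grid argument and~\eqref{eq:ranks} show that, with probability tending to one,
\[
\sigma(w-\delta)-2\delta\le\hat\sigma(w)\le\sigma(w+\delta)+2\delta,\qquad 1\le w\le v .
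\]
Since $\sigma\ge1$ is regularly varying, (i) follows. Hence $\hat\beta\to\beta$ in probability. As $s_n/v$ is bounded away from $0$ and $\infty$,
\begin{equation}
\hat r=\{1+o_P(1)\}\,\sigma(s_n)/\sigma(v). \label{eq:r}
\end{equation}

\emph{Part (ii).} Put $z_{ij}=(E_{ij}-v)/\sigma(v)$ and
\[
Y_{ij}=\exp\{\psi(E_{ij})-\psi(v)\},\qquad \hat Y_{ij}=\exp[\psi\{s_n+\hat r(\hat E_{ij}-v)\}-\psi(s_n)].
\]
Then $\bm Y_i=\bm X_i/e^{\psi(v)}$ and $N=\#\{i:\hat{\bm Y}_i\in A\}$. The function $H$ is continuous on $[-\infty,\infty)$. By \eqref{eq:H}, \eqref{eq:ranks} and~\eqref{eq:r}, both $Y_{ij}$ and $\hat Y_{ij}$ equal $H(z_{ij})+o_P(1)$, uniformly over the pairs with $z_{ij}\le K$.

Choose $K'$ with $q(A)<K'<H(K)$. For small $\delta>0$, define an open set and a closed set by
\[
A^-=\{\operatorname{dist}(\bm x,A^c)>\delta,\ \max\nolimits_jx_j<K'\},\qquad
A^+=\{\operatorname{dist}(\bm x,A)\le\delta\}\cup\{\max\nolimits_jx_j\ge K'\},
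\]
where the complement is taken in $[0,\infty)^d$. With probability tending to one,
\[
\#\{i:\bm Y_i\in A^-\}\le N\le\#\{i:\bm Y_i\in A^+\}.
\]
Both $q(A^-)$ and $q(A^+)$ can be made arbitrarily close to $q(A)$. For $\lambda=0$ it suffices to let $\delta\to0$, because $g(\bm x)\ge\max_jx_j$ and $K'>q(A)$. For $\lambda>0$ we also take $K$ and $K'$ large.

By~\eqref{eq:lim} and~\eqref{eq:H}, every limit point of $\{-\log\Prob(\bm Y_1\in A^\pm)-v\}/\sigma(v)$ lies between $H^{-1}\{q(A^+)\}$ and $H^{-1}\{q(A^-)\}$. Once the latter is below $K$, both probabilities exceed $n^{\epsilon-1}$ for large $n$, so both counts have relative error $o_P(1)$. Therefore
\[
-\log(N/n)=v+\sigma(v)\{z_A+o_P(1)\}.
\]
With~\eqref{eq:r}, this gives $-\log\hat p_n=s_n+\sigma(s_n)\{z_A+o_P(1)\}$. Comparison with~\eqref{eq:truth} proves (ii). \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
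\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their Applications}. Academic Press.

Balkema, A. A., Embrechts, P. and Nolde, N. (2010). Meta densities and the shape of their sample clouds. \emph{J. Multivariate Anal.}, 101, 1738--1754.

Balkema, G. and Nolde, N. (2010). Asymptotic independence for unimodal densities. \emph{Adv. Appl. Probab.}, 42, 411--432.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Cohen, M. and Narens, L. (1979). Fundamental unit structures: a theory of ratio scalability. \emph{J. Math. Psych.}, 20, 193--232.

Craigen, R. and P\'ales, Z. (1989). The associativity equation revisited. \emph{Aequationes Math.}, 37, 306--312.

Davis, R. A., Mulrow, E. and Resnick, S. I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. \emph{Adv. Appl. Probab.}, 20, 573--599.

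de Haan, L. and Sinha, A. K. (1999). Estimating the probability of a rare event. \emph{Ann. Statist.}, 27, 732--759.

de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. \emph{Extremes}, 19, 687--717.

Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli}, 10, 251--280.

Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes}, 22, 623--666.

Heffernan, J. E. and Tawn, J. A. (2004). A conditional approach for multivariate extreme values. \emph{J. R. Statist. Soc.} B, 66, 497--546.

Kinoshita, K. and Resnick, S. I. (1991). Convergence of scaled random samples in $\mathbb R^d$. \emph{Ann. Probab.}, 19, 1640--1663.

Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. \emph{J. R. Statist. Soc.} B, 59, 475--499.

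Lee, J. and Wadsworth, J. (2026). Geometric criteria for identifying extremal dependence and flexible modeling via additive mixtures. arXiv:2512.24392.

Mackay, E. and Jonathan, P. (2023). Modelling multivariate extremes through angular-radial decomposition of the density function. arXiv:2310.12711.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. \emph{Adv. Appl. Probab.}, 54, 688--717.

Pancheva, E. (1985). Limit theorems for extreme order statistics under nonlinear normalization. In \emph{Stability Problems for Stochastic Models}, Lecture Notes in Math. 1155, 284--309. Springer.

Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.}, 508, 189--211.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

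Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. \emph{J. R. Statist. Soc.} B, 86, 1243--1265.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. \emph{Bernoulli}, 19, 2689--2714.

Wadsworth, J. L., Tawn, J. A., Davison, A. C. and Elton, D. M. (2017). Modelling across extremal dependence classes. \emph{J. R. Statist. Soc.} B, 79, 149--175. arXiv:1408.5060.

\endgroup
\end{document}
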